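# A CONVERSE TO THE CONSTRUCTIVE DEFINITION OF DIRICHLET PRIORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sethuraman's series defines the Dirichlet prior and its posteriors on every measurable space. We determine how far this extends. To any consistent system of finite dimensional distributions with a countably additive mean $\beta$ we attach explicit numbers $\gamma,\tau_1,\tau_2,\dots$. Call two systems copies if they agree up to an isomorphism of their measure algebras. We prove the following.

1. A prior and its posteriors exist for every copy if and only if all these numbers vanish. This happens exactly when the prior is the law of a random density plus a series of point masses at i.i.d. locations, with weights that may depend on the locations.
2. An exchangeable sequence in any measurable space is conditionally i.i.d. if $\gamma=0$. If $\gamma>0$, some copy of it is not a mixture of i.i.d. sequences.
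3. A prior on $[0,1]$ with $\gamma>0$, such as the Pólya tree with uniform splits, extends to all $\beta$-measurable sets if and only if some probability measure on all subsets of $[0,1]$ vanishes on points.

*Key words and phrases:* Bayesian nonparametrics, de Finetti's theorem, existence of posteriors, Pólya trees, random probability measures.

## 1. Introduction

A nonparametric prior is often specified through the masses that it gives to the cells of finite partitions. Before using it, one must know that these masses come from a random probability measure, and that this measure has a conditional distribution given the data. On a Polish space, countable additivity of the mean guarantees both. Sethuraman (1994) proved both for the Dirichlet prior on every measurable space, by means of a series $\sum p_j\delta_{Y_j}$ with i.i.d. locations $Y_j$.

We find all the priors for which topology can be dispensed with in this way. Roughly, one may let the weights depend on the locations and one may add a density, and nothing else is allowed. The same analysis gives the exact range of de Finetti's theorem without topology.

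We need some definitions. Let $(\mathcal X,\mathcal B)$ be a measurable space. Let $\mathcal P$ be its set of probability measures, with the σ-field $\mathcal C$ generated by the maps $P\mapsto P(B)$. A *specification* is a $[0,1]$-valued process $Z=\{Z(B):B\in\mathcal B\}$ such that

- $Z(\mathcal X)=1$;
- $Z(A\cup B)=Z(A)+Z(B)$ almost surely, for each disjoint pair $A,B$;
- the mean $\beta(B)=EZ(B)$ is countably additive.

Only the finite dimensional distributions of $Z$ will matter. A *prior* is a probability measure $\nu$ on $(\mathcal P,\mathcal C)$. It *realizes* $Z$ if $\{P(B)\}$ has these distributions under $\nu$. It *has posteriors* if for every $n$ there is a Markov kernel $\nu_n$ from $(\mathcal X^n,\mathcal B^n)$ to $(\mathcal P,\mathcal C)$ that is a conditional distribution of $P$ given $x$ under $\nu(dP)P^n(dx)$.

Up to almost sure equality, $Z(B)$ depends only on the class of $B$ in the measure algebra of $\beta$. A specification on another space is a *copy* of $Z$ if the two have the same finite dimensional distributions under some isomorphism of their measure algebras. For instance, we get a copy by completing $\mathcal B$. We also get one by restricting to a *thick* subset of $\mathcal X$, that is, a subset of outer measure one. An existence theorem that uses nothing but these distributions must apply to all copies alike.

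Let $D_n$ be the law of $n$ draws from the urn of Blackwell and MacQueen (1973):

$$D_1=\beta,\qquad D_{n+1}(dx,dy)=D_n(dx)\,\frac{(\beta+\sum_{i\le n}\delta_{x_i})(dy)}{n+1}. \tag{1.1}$$

With $\pi$ ranging over the finite measurable partitions of $\mathcal X$, put

$$\gamma=\lim_{m\to\infty}\ \sup_\pi\ \sum_{B\in\pi}E\min\{(Z(B)-m\beta(B))^+,\,1/m\}, \tag{1.2}$$

$$\tau_n=\lim_{m\to\infty}\ \sup_\pi\sum_{B_1,\dots,B_n\in\pi}\Big(E\prod_{i}Z(B_i)-mD_n(B_1\times\dots\times B_n)\Big)^+. \tag{1.3}$$

The limits are monotone, and all copies share these numbers. On a Polish space, $\gamma$ is the expected mass of the part of $P$ that is nonatomic and singular to $\beta$. There $\tau_n=0$ means that the law of a sample of size $n$ is absolutely continuous with respect to its law under the Dirichlet prior.

Our main result is that, on any measurable space, the following properties of $Z$ are equivalent.

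**Q1** Every copy of $Z$ is realized by a prior that has posteriors.

**Q2** $\gamma=0$, and $\tau_n=0$ for all $n$.

**Q3** $Z$ is realized by the law of a random probability measure

$$P(dx)=f(x)\,\beta(dx)+\sum_{j=1}^\infty p_j\,\delta_{Y_j}(dx), \tag{1.4}$$

where the $Y_j$ are i.i.d. with law $\beta$. The weights $p_j\ge0$ and the jointly measurable random function $f\ge0$ may depend on the $Y_j$ in any way.

Thus discreteness is not an accident of Sethuraman's method. Under **Q1**, whatever part of $P$ has no density must be discrete.

Our second result concerns exchangeable sequences, whose limiting frequencies form a specification. We show that de Finetti's theorem holds for all copies of such a sequence if and only if $\gamma=0$.

Both equivalences are proved from the usual axioms of set theory, including choice. Their negative halves produce some copy on which existence fails. They do not say that it fails on every non-Polish space. Also, our proof that $\tau_n>0$ is an obstruction uses the posteriors in **Q1**. For specifications on Polish spaces we remove that use under the continuum hypothesis. We do not know whether it can be removed outright.

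Earlier work falls into three groups.

The first restricts the space. Ferguson (1973) introduced priors through partitions. Harris (1968) and Orbanz (2011) give existence on Polish spaces. Hewitt and Savage (1955) proved de Finetti's theorem for the Baire sets of compact spaces and asked whether it always holds. Alam (2020) and Potaptchik, Roy and Schrittesser (2023) extended it to Radon marginals.

The second treats particular priors on arbitrary spaces. It includes Sethuraman's theorem, its categorical treatment by Jost, Lê and Tran (2019), and Poisson constructions in the manner of Kingman (1967).

The third consists of counterexamples. Andersen and Jessen (1948) used thick sets to defeat the Kolmogorov extension theorem. Dubins and Freedman (1979) answered the question of Hewitt and Savage with one specially built sequence, and Freedman (1980) showed that a mixture of i.i.d. sequences need not be conditionally i.i.d. We borrow the use of thick sets from this work. We know of no earlier necessary and sufficient criterion of the kind given here.

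Section 2 interprets $\gamma$ and $\tau_n$. Section 3 constructs the prior and its posteriors when these numbers vanish. Section 4 proves the converses, and Theorem 4.5 collects the main results. Section 5 treats Pólya trees and completed σ-fields, and identifies $\gamma$ with a limiting Bayes risk when the space is Polish and the $\tau_n$ vanish.

## 2. The Meaning of $\gamma$ and $\tau_n$

Let $S=\{0,1\}^{\mathbb N}$, and let $C_k(s)$ be the cylinder fixed by the first $k$ digits of $s$. Given a probability measure $\lambda$ on $S$, any probability measure $\mu$ on $S$ decomposes uniquely as

$$\mu=f\lambda+\mu^d+\mu^s. \tag{2.1}$$

Here $\mu^d$ is discrete and sits on $\lambda$-null points. The *singular continuous part* $\mu^s$ is nonatomic and singular to $\lambda$. By the martingale theorem, $f$ is the $\lambda$-a.e. limit of $\mu(C_k(s))/\lambda(C_k(s))$, and $\mu^d+\mu^s$ is the restriction of $\mu$ to the $\lambda$-null set where this ratio tends to infinity. So the three terms can be chosen measurably when $\mu$ is random.

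A *chart* is a measurable map $\varphi:\mathcal X\to S$. Every Polish space embeds in $S$ as a Borel set, so we may also use charts with values in other Polish spaces. We say that $\psi$ *refines* $\varphi$ if $\varphi=g\circ\psi$ for a Borel map $g$. Countably many charts have a common refinement, and countably many sets in $\mathcal B$ always lie in $\sigma(\varphi)$ for a single chart $\varphi$.

Let $\lambda_\varphi$ be the image of $\beta$ under $\varphi$. Almost surely $A\mapsto Z(\varphi^{-1}A)$ is additive on the countable field of clopen sets, and by compactness it extends to a random probability measure $P_\varphi$ on $S$. Since $\beta$ is countably additive, a monotone class argument gives $P_\varphi(A)=Z(\varphi^{-1}A)$ almost surely for each Borel set $A$. We always decompose $P_\varphi$ relative to $\lambda_\varphi$.

Put $M_n^\varphi=EP_\varphi^n$, and let $D_n^\varphi$ be the image of $D_n$ on $S^n$. Each partition of $\{1,\dots,n\}$ defines a *pattern law* on $S^n$, under which coordinates agree within blocks and the blocks receive independent values with law $\lambda_\varphi$. By (1.1), $D_n^\varphi$ is a mixture of all the pattern laws with positive weights.

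**Lemma 2.1.** *The number $\gamma$ is the maximum over charts of $EP^s_\varphi(S)$. The number $\tau_n$ is the maximum over charts of the mass of the part of $M_n^\varphi$ that is singular to $D_n^\varphi$.*

**Proof.** The function $u\mapsto\min\{u^+,1/m\}$ is subadditive, so the sum in (1.2) increases when $\pi$ is refined. Fix a chart, drop it from the notation, and let

$$\rho=(P-m\lambda)^+=(f-m)^+\lambda+P^d+P^s.$$

Let $C$ range over the cylinders of length $k$. The nonnegative numbers $\rho(C)-(P(C)-m\lambda(C))^+$ have a sum that tends to zero as $k\to\infty$. Moreover,

$$\sum_C\min\{\rho(C),1/m\}=\int\min\Big\{1,\frac1{m\rho(C_k(s))}\Big\}\rho(ds)\longrightarrow G_m,$$

where $G_m$ is the mass of the nonatomic part of $\rho$ plus $\sum_s\min\{\rho\{s\},1/m\}$. Thus the sum in (1.2) increases to $EG_m$ along the cylinder partitions of the chart. Now

$$P^s(S)\le G_m\le P^s(S)+\int(f-m)^+d\lambda+\sum_s\min\{P^d\{s\},1/m\}.$$

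Dominated convergence gives $EG_m\to EP^s(S)$. Hence $EP^s_\varphi(S)\le\gamma$ for every chart.

For each integer $m$, choose a sequence of partitions approaching the supremum in (1.2). A chart whose coordinates include the indicators of all their cells attains the supremum for every $m$, and so gives equality.

The same argument applies to (1.3). Along cylinder partitions the sum increases to the mass of $(M_n^\varphi-mD_n^\varphi)^+$, and this decreases to the singular mass as $m\to\infty$. ∎

Taking images preserves discreteness and absolute continuity. So both quantities in Lemma 2.1 can only increase under refinement. When $\mathcal X$ is Polish, the identity chart attains both maxima.

The next lemma passes from charts back to $\mathcal X$.

**Lemma 2.2.** *Let $(W,\mathcal W,\mu)$ be a probability space. Suppose that $\mathcal W$ is the union of σ-fields $\mathcal W_\varphi$, indexed by the refinements of a fixed chart and increasing under refinement. Let $h_\varphi\ge0$ be integrable, with $E(h_\psi\mid\mathcal W_\varphi)=h_\varphi$ whenever $\psi$ refines $\varphi$. Then there is an integrable $h\ge0$ with $E(h\mid\mathcal W_\varphi)=h_\varphi$ for all these $\varphi$.*

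**Proof.** For $G\in\mathcal W_\varphi$ put $\eta(G)=\int_Gh_\varphi\,d\mu$. Passing to a common refinement shows that $\eta$ is well defined. It is countably additive because countably many sets always lie in one $\mathcal W_\varphi$. It vanishes on $\mu$-null sets, so we may take $h=d\eta/d\mu$. ∎

A set in a product σ-field is generated by countably many rectangles. The lemma therefore applies to $\mathcal B^n=\bigcup\sigma(\varphi)^n$, and to $\mathcal F\otimes\mathcal B=\bigcup\mathcal F\otimes\sigma(\varphi)$ for any σ-field $\mathcal F$.

## 3. Construction of the Prior and Its Posteriors

We begin with de Finetti's theorem. The specification of an exchangeable sequence $X_1,X_2,\dots$ in $\mathcal X$ is

$$Z(B)=\limsup_n\ n^{-1}\sum_{i\le n}1_B(X_i).$$

Its mean is the law of $X_1$. By the classical theorem on $S$, the variables $\varphi(X_i)$ are conditionally i.i.d. with law $P_\varphi$, for each chart $\varphi$.

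**Theorem 3.1.** *Let $X_1,X_2,\dots$ be exchangeable in an arbitrary measurable space, with $\gamma=0$. There is a random probability measure*

$$P=f\beta+\sum_n q_n\delta_{X_n}, \tag{3.1}$$

*a measurable function of the sequence, given which the $X_n$ are i.i.d. with law $P$.*

**Proof.** We work on $(\Omega,\mathcal F,Q)$, where $\Omega=\mathcal X^\infty$, $\mathcal F=\mathcal B^\infty$ and $Q$ is the law of the sequence. The two numbers

$$Q\{\varphi(X_1)=\varphi(X_2)\},\qquad \int\lambda_\varphi\{\varphi(x)\}\,\beta(dx)$$

decrease under refinement. Taking a common refinement of minimizing sequences, we find a chart $\varphi$ that minimizes both.

Let $\psi$ refine $\varphi$. Define $q_n^\psi=P_\psi\{\psi(X_n)\}$ if $\psi(X_n)$ is a $\lambda_\psi$-null point different from $\psi(X_1),\dots,\psi(X_{n-1})$, and $q_n^\psi=0$ otherwise. Almost surely every atom of $P_\psi$ is eventually sampled, so

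$$P^d_\psi=\sum_n q_n^\psi\,\delta_{\psi(X_n)}.$$

We claim that these weights do not depend on $\psi$. Minimality of the first number implies that the sequences $\psi(X_n)$ and $\varphi(X_n)$ almost surely have the same ties. The mass $P_\psi\{\psi(X_n)\}$ is the limiting frequency of ties with the $n$th term, so it equals $P_\varphi\{\varphi(X_n)\}$. Next, $\lambda_\psi\{\psi(x)\}\le\lambda_\varphi\{\varphi(x)\}$ for all $x$, and minimality of the second number gives equality $\beta$-a.e. Hence $q_n^\psi=q_n^\varphi$ almost surely. Call this weight $q_n$.

Put $R(B)=Z(B)-\sum q_n1_B(X_n)$. By Lemma 2.1, $P^s_\psi=0$ almost surely. So (2.1) gives, for each Borel set $A$,

$$R(\psi^{-1}A)=\int_Af_\psi(\omega,s)\,\lambda_\psi(ds)\quad\text{almost surely}.$$

Let $h_\psi(\omega,x)=f_\psi(\omega,\psi(x))$. For $F\in\mathcal F$ and $B\in\sigma(\psi)$, the integral of $h_\psi$ over $F\times B$ under $Q\otimes\beta$ is $E[1_FR(B)]$. This does not depend on $\psi$, so Lemma 2.2 applies. It gives one $\mathcal F\otimes\mathcal B$-measurable $f\ge0$ such that $R(B)=\int_Bf(\omega,x)\beta(dx)$ almost surely for each $B\in\mathcal B$.

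Define $P$ by (3.1). It is a measure for every $\omega$, and $P(B)=Z(B)$ almost surely for each $B$. On the null event $P(\mathcal X)\ne1$, reset $f=1$ and $q_n=0$.

It remains to check that $E[G\prod_{i\le n}1_{B_i}(X_i)]=E[G\prod_{i\le n}P(B_i)]$ when $G$ is a bounded measurable function of finitely many values $P(A_j)$. All the sets involved belong to one chart, and there the identity is the classical theorem. ∎

Reading the atoms off the frequencies of ties is familiar from species sampling (Pitman (1996)). We next build an exchangeable sequence from a specification.

**Lemma 3.2.** *Suppose that $\tau_n=0$ for all $n$. There are probability measures $M_n$ on $\mathcal B^n$ with $M_n(B_1\times\dots\times B_n)=E\prod Z(B_i)$. They satisfy $M_{n+1}(dx,dy)=M_n(dx)K_n(x,dy)$ for Markov kernels of the form*

$$K_n(x,dy)=r_n(x,y)\,\beta(dy)+\sum_{i\le n}w_{n,i}(x)\,\delta_{x_i}(dy). \tag{3.2}$$

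**Proof.** By Lemma 2.1, $M_n^\varphi\ll D_n^\varphi$ in every chart. Pull the densities back to $(\mathcal X^n,\mathcal B^n,D_n)$. They are consistent under refinement, so Lemma 2.2 gives a finite valued $h_n$ such that $M_n=h_nD_n$ has image $M_n^\varphi$ in every chart. This proves the formula for rectangles. It follows that the $M_n$ are symmetric and consistent.

Let $L_n(x,dy)$ be the kernel in (1.1), and let $c(x)=\int h_{n+1}(x,y)L_n(x,dy)$. Then $c$ is a density of $M_n$ with respect to $D_n$. Take $K_n(x,dy)=h_{n+1}(x,y)L_n(x,dy)/c(x)$ where $0<c(x)<\infty$, and $K_n(x,\cdot)=\beta$ elsewhere. ∎

**Theorem 3.3.** *Properties* **Q2** *and* **Q3** *are equivalent, and they imply* **Q1**.

**Proof.** Assume **Q2**. The Ionescu Tulcea theorem holds on arbitrary spaces. Applied to the kernels (3.2), it gives an exchangeable law $Q$ on $\mathcal X^\infty$ with marginals $M_n$. It also gives Markov kernels $Q_x$, $x\in\mathcal X^n$, which are conditional laws of the whole sequence given its first $n$ terms.

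The specification of $Q$ has the same mixed moments as $Z$, and hence the same finite dimensional distributions. Let $P$ be the function of the sequence supplied by Theorem 3.1. Its law under $Q$ is a prior realizing $Z$, and its law under $Q_x$ is a posterior. Since every copy also satisfies **Q2**, this proves **Q1**.

To obtain (1.4), take an array $Y_{n,j}$, $n\ge0$, $j\ge1$, of i.i.d. variables with law $\beta$, and an independent supply of uniform variables. Put $X_1=Y_{0,1}$. Given the first $n$ terms $x$, the measure $K_n(x,\cdot)$ is the sum of its point masses and the measures

$$r_n(x,y)\,1\{l-1<r_n(x,y)\le l\}\,\beta(dy),\qquad l=1,2,\dots.$$

Choose one of these components with probability equal to its mass. If it is the point mass at $x_i$, put $X_{n+1}=x_i$. Otherwise it has a bounded density, and we obtain $X_{n+1}$ by rejection sampling from the row $Y_{n,1},Y_{n,2},\dots$.

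The resulting sequence has law $Q$, and each term is an entry of the array with a measurable index. Substitute it into (3.1), collect the weights belonging to each entry, and list the array as a single sequence. This proves **Q3**.

Conversely, assume **Q3** and fix a chart $\varphi$. The image of (1.4) is absolutely continuous with respect to the random measure

$$\mu=\lambda_\varphi+\sum_j2^{-j}\delta_{\varphi(Y_j)}.$$

So it has no singular continuous part. Expanding the product shows that $E\mu^n$ is a linear combination of pattern laws. Hence each $D_n^\varphi$-null set is almost surely $\mu^n$-null, and is therefore $M_n^\varphi$-null. Lemma 2.1 now gives **Q2**. ∎

Starting the same procedure from the data $x$ gives a constructive definition of the posterior. It is (1.4) with additional point masses at $x_1,\dots,x_n$. As in Section 5 of Sethuraman (1994), each new observation uses only finitely many draws from $\beta$.

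## 4. The Conditions Are Necessary

Let $\kappa$ be the least cardinality of a subset of $[0,1]$ that is not Lebesgue null. It is uncountable, and at most the cardinality $\mathfrak c$ of the continuum. The following facts are known; for the second see Grzegorek (1980). We include the short proofs.

**Lemma 4.1.** (i) *Every Borel probability measure on a Polish space has a thick set of cardinality at most $\kappa$.*

(ii) *A finite measure that is defined on all subsets of a set of cardinality at most $\kappa$, and vanishes on points, is zero.*

**Proof.** The rational translates modulo one of a non-null set have a thick union. Every Borel probability measure on a Polish space is a Borel image of Lebesgue measure, and the image of a thick set is thick. This proves (i).

For (ii), suppose that $\mu$ is such a probability measure. We may take the underlying set to be $\kappa$. First, $\mu(E)=0$ whenever $|E|<\kappa$. Otherwise, inject $E$ into $[0,1]$ and apply the continuous distribution function of the normalized image measure. This would produce a Lebesgue thick set of cardinality less than $\kappa$.

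Let $\{t_\eta:\eta<\kappa\}$ be non-null, and let $\varepsilon>0$. For each $\xi<\kappa$, cover the null set $\{t_\eta:\eta\le\xi\}$ by an open set $U_\xi$ of length at most $\varepsilon$. The set $\{(\xi,t):t\in U_\xi\}$ is the union of the rectangles $\{\xi:I\subset U_\xi\}\times I$ over rational intervals $I$. By Fubini's theorem, $u(t)=\mu\{\xi:t\in U_\xi\}$ is Borel and has integral at most $\varepsilon$. But $u(t_\eta)=1$ for every $\eta$. So $\{t_\eta\}$ has outer measure at most $\varepsilon$ for every $\varepsilon$, a contradiction. ∎

We now describe the copies to be used. The map $x\mapsto(1_B(x))_{B\in\mathcal B}$ carries $Z$ to a copy on $\{0,1\}^{\mathcal B}$ with the product σ-field. On that space every chart is refined by the projection onto some countable set $J$ of coordinates. For such a $J$, to be chosen below, we may therefore assume that

$$\mathcal X=S\times T,\qquad S=\{0,1\}^J,$$

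where $T$ is the product of the remaining factors. Let $\varphi$ be the projection onto $S$, and let $\lambda=\lambda_\varphi$. If the original space is Polish, we instead let $S$ be that space and $T$ a single point.

We shall use the following observation, valid for $1\le n\le\infty$.

> (∗) If a measurable set $G\subset\mathcal X^n$ has positive probability under some law, then its projection on $S^n$ contains a Borel set of positive probability under the marginal law.

Indeed, $G$ depends on countably many coordinates. Its projection is therefore analytic, hence measurable for the completed marginal law, and it cannot be null.

For a $\lambda$-thick set $A\subset S$, let $\mathcal X_A=A\times T$. By (∗), this set is thick for $\beta$. Complete the Borel σ-field of $S$ under $\lambda$, take its product with the σ-field of $T$, and let $\mathcal B_A$ be the trace of that product on $\mathcal X_A$. Completion and restriction turn $Z$ into a copy $Z_A$ on $(\mathcal X_A,\mathcal B_A)$.

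**Lemma 4.2.** *If $|A|\le\kappa$, the projection on $S$ of any probability measure on $(\mathcal X_A,\mathcal B_A)$ has no singular continuous part relative to $\lambda$.*

**Proof.** Suppose that the projection of $\mu$ has such a part. Then it charges a Borel $\lambda$-null set $N$ containing none of its atoms. Every set $E\times T$ with $E\subset A\cap N$ belongs to $\mathcal B_A$. The measure $E\mapsto\mu(E\times T)$ contradicts Lemma 4.1(ii). ∎

A *copy of an exchangeable sequence* is an exchangeable sequence whose specification is a copy of the original one.

**Lemma 4.3.** *If $\gamma>0$, some copy of $Z$ is realized by no prior. If in addition $Z$ comes from an exchangeable sequence, some copy of that sequence is not a mixture of i.i.d. sequences.*

**Proof.** By Lemma 2.1, choose $J$ so that $EP^s_\varphi(S)>0$. Let $A$ be any thick set with $|A|\le\kappa$. Under a prior realizing $Z_A$, the projection of $P$ on $S$ would have the law of $P_\varphi$. This contradicts Lemma 4.2.

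Now let $Q$ be the law of the exchangeable sequence on $\mathcal X^\infty$. By Lemma 4.1(i), its marginal on $S^\infty$ has a thick set of at most $\kappa$ sequences. Let $A$ consist of all the terms of these sequences. Then $|A|\le\kappa$ and $A$ is $\lambda$-thick. By (∗), $\mathcal X_A^\infty$ is $Q$-thick.

Each set in $\mathcal B_A^\infty$ is the trace of a set in the completion of $Q$. So $Q$ restricts to an exchangeable law on $\mathcal X_A^\infty$ with specification $Z_A$. If that law were $\int P^\infty\nu(dP)$, comparison of moments would show that $\nu$ realizes $Z_A$, which we have just excluded. ∎

The next proof uses a theorem of Mycielski (1967). In the form we need, it says this: given a nonzero, finite, nonatomic measure on a standard Borel space and a null set of pairs, there are $\mathfrak c$ points no two of which form a pair in that set.

**Lemma 4.4.** *If some $\tau_n$ is positive, some copy of $Z$ is realized by no prior that has posteriors.*

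**Proof.** Since $\tau_1=0$, there is $n\ge1$ with $\tau_n=0<\tau_{n+1}$. On our product space, the laws $M_k^\psi$ of the countable projections $\psi$ are consistent. They define a probability measure $M_k$ on $\mathcal X^k$ for each $k$.

Choose $J$ so that $M_{n+1}^\varphi$ is not absolutely continuous with respect to $D_{n+1}^\varphi$. This persists when $J$ is enlarged. For each cylinder $C\subset S$, consider the conditional probability under $M_{n+1}$ that $\varphi(X_{n+1})\in C$, given $X_1,\dots,X_n$. It depends on countably many coordinates. Add all these coordinates to $J$, repeat countably often, and take the union.

With this final $J$, the conditional law of $\varphi(X_{n+1})$ given $X_1,\dots,X_n$ is a Borel kernel $k(s,\cdot)$ that depends only on $s=(\varphi(X_1),\dots,\varphi(X_n))$. In the Polish case no enlargement is needed.

Suppose that $Z_A$ is realized by a prior $\nu$ with posteriors, and put $K(x,\cdot)=\int P\,\nu_n(x,dP)$. The law of a sample of size $j$ under $\nu$ gives mass $M_j(G)$ to $G\cap\mathcal X_A^j$, since this is true for rectangles. Comparing conditional probabilities on a countable generating field of $S$, we find an $M_n$-null set $G_0$ such that

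$$K(x,\cdot)\text{ projects to }k(s,\cdot)\quad\text{for all }x=(s,t)\in\mathcal X_A^n\setminus G_0. \tag{4.1}$$

We shall choose $A$ so that (4.1) is impossible.

We have $M_n^\varphi\ll D_n^\varphi$. If $k(s,\cdot)\ll\lambda+\sum\delta_{s_i}$ held for $M_n^\varphi$-almost all $s$, then (1.1) would give $M_{n+1}^\varphi\ll D_{n+1}^\varphi$. So by (2.1) there is a Borel set $H\subset S^n$ of positive $M_n^\varphi$-measure on which one of the following holds throughout.

*Case 1: $k(s,\cdot)$ has a singular continuous part.* Take $A$ thick with $|A|\le\kappa$. A sample under $\nu$ falls in $(H\times T^n)\setminus G_0$ with positive probability. At any such sample, (4.1) contradicts Lemma 4.2.

*Case 2: $k(s,\cdot)$ has an atom at a $\lambda$-null point $g(s)\notin\{s_1,\dots,s_n\}$.* We may take $g$ to be Borel, by the Lusin–Novikov theorem. Let $L(s)$ be the set of $\lambda$-null points among $s_1,\dots,s_n,g(s)$.

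For each $\lambda$-null point $y$, the set $\{s\in H:y\in L(s)\}$ is null. For the coordinates $s_i$ this holds because they have law $\lambda$. For $g$ it holds because

$$\int_{\{g=y\}}k(s,\{y\})\,M_n^\varphi(ds)\le\lambda\{y\}=0$$

and the integrand is positive. Thus $M_n^\varphi$ is nonatomic on $H$, and $L(s)\cap L(s')=\emptyset$ for almost every pair. By Mycielski's theorem, every Borel set $F\subset H$ of positive measure contains $\mathfrak c$ points whose sets $L(s)$ are disjoint. Any set of fewer than $\mathfrak c$ points therefore misses $L(s)$ for some $s\in F$.

List as $(F_\xi,E_\xi)$, $\xi<\mathfrak c$, all pairs of Borel sets $F\subset H$ and $E\subset S$ of positive measure. At stage $\xi$, let $N_\xi$ be the set of $\lambda$-null points among the earlier $s_i^\eta$, $g(s^\eta)$ and $a_\eta$. It has fewer than $\mathfrak c$ elements. Choose

$$s^\xi\in F_\xi\ \text{ with }\ L(s^\xi)\cap N_\xi=\emptyset,\qquad a_\xi\in E_\xi\setminus(N_\xi\cup\{g(s^\xi)\}).$$

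The second choice is possible because $E_\xi$ contains either an atom of $\lambda$ or $\mathfrak c$ points. Let $A$ consist of all the $s_i^\xi$ and $a_\xi$. Then $A$ is thick and contains none of the points $g(s^\xi)$.

Suppose that (4.1) holds for this $A$. By (∗), the projection of $(H\times T^n)\setminus G_0$ contains some $F_\xi$. So some $x=(s^\xi,t)$ lies in $\mathcal X_A^n\setminus G_0$. The projection of $K(x,\cdot)$ then has an atom at $g(s^\xi)$. This is impossible, because no point of $\mathcal X_A$ lies over $g(s^\xi)$. ∎

**Theorem 4.5.** *Let $(\mathcal X,\mathcal B)$ be any measurable space.*

(a) *For every specification,* **Q1**, **Q2** *and* **Q3** *are equivalent.*

(b) *For every exchangeable sequence, the following are equivalent: $\gamma=0$; every copy is conditionally i.i.d. given a random probability measure; every copy is a mixture of i.i.d. sequences.*

*If $\mathcal X$ is Polish, it suffices in both parts to consider the copies obtained by completing the σ-field and restricting to a thick subset.*

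**Proof.** Part (a) follows from Theorem 3.3 and Lemmas 4.3 and 4.4. Part (b) follows from Theorem 3.1 and Lemma 4.3. In the Polish case $T$ is a point, so $\mathcal X_A=A$. ∎

Under the continuum hypothesis, neither the posteriors nor the completion is needed.

**Theorem 4.6.** *Assume the continuum hypothesis. If a specification on a Polish space violates* **Q2***, there is a thick subset on whose relative Borel sets it is realized by no prior.*

**Proof.** If some $\tau_n>0$, fix a Borel set $N\subset\mathcal X^n$ with $D_n(N)=0<M_n(N)$. Otherwise take $n=1$ and $N=\emptyset$.

Call a set $C$ *free* if the following holds. Whenever some of the $n$ coordinates are filled with points of $C$, and the rest with independent $\beta$-distributed variables repeated in any pattern, the result is almost surely outside $N$. The empty set is free, and an increasing union of free sets is free. If $C$ is countable and free, Fubini's theorem shows that $C\cup\{y\}$ is free for $\beta$-almost every $y$.

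List the Borel sets of positive measure as $E_\xi$ and the Borel null sets as $N_\xi$, for $\xi<\omega_1$. Choose $y_\xi\in E_\xi\setminus\bigcup_{\eta\le\xi}N_\eta$ recursively, keeping the chosen set free. The resulting set $A$ is thick.

It meets each null set in a countable set, so no Borel measure on $A$ has a singular continuous part. Also $A^n\cap N=\emptyset$. A prior on $A$ realizing the specification would therefore force both $\gamma=0$ and $M_n(N)=0$, contrary to the choice of $N$ and the failure of **Q2**. ∎

## 5. Examples

Every prior dominated by its mean satisfies **Q2**. So does a discrete prior on a Polish space whose atoms have factorial moment measures absolutely continuous with respect to the powers of $\beta$. Indeed, by the description of $D_n$ through pattern laws, all the $\tau_n$ vanish as soon as

$$M_k\text{, restricted to }k\text{-tuples of distinct points, is}\ll\beta^k\quad\text{for every }k. \tag{5.1}$$

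No independence between the atoms is required, so repulsive locations are allowed. Such priors can be carried to any richer sample space with any compatible prior mean.

**Corollary 5.1.** *A prior $\nu$ with mean $\lambda$ on a Polish space $S$ satisfies* **Q2** *if and only if the following holds. Whenever $(\mathcal X,\mathcal B,\beta)$ is a probability space and a measurable $\varphi:\mathcal X\to S$ maps $\beta$ to $\lambda$, there is a prior on $\mathcal X$ that has mean $\beta$, has posteriors, and is mapped to $\nu$ by $\varphi$.*

**Proof.** Assume **Q2** and represent $\nu$ by (1.4). The pair $(P,(p_j))$ takes values in a Polish space. We may therefore take it to be a Borel function of $(Y_j)$ and an independent uniform variable, and recover $f$ from it measurably. Let the $Y_j'$ be i.i.d. with law $\beta$, use $Y_j=\varphi(Y_j')$, and put

$$P'=(f\circ\varphi)\beta+\sum p_j\delta_{Y_j'}.$$

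Its image is $P$. If $b\circ\varphi=\beta(B\mid\varphi)$, then $EP'(B)=E\int b\,dP=\beta(B)$. Thus $P'$ satisfies **Q3** and has posteriors.

For the converse, apply the stated property to the inclusions $\mathcal X_A\to S$ of Section 4. The priors it supplies realize the copies $Z_A$, so Theorem 4.5 gives **Q2**. ∎

The symmetrized Dirichlet prior of Dalal (1979), with a nonatomic symmetric mean on the line, has $\gamma=0$. It has $\tau_2>0$, because $X_2=-X_1$ with positive probability. Pólya trees show the opposite behavior, so neither half of **Q2** implies the other.

Consider the Pólya tree on $\{0,1\}^{\mathbb N}$ whose splitting proportions at level $m$ are independent $\mathrm{Beta}(a_m,a_m)$ variables, with $a_m>0$. Its mean is fair coin tossing. The calculation of its type below is classical in substance; see Kraft (1964), Ferguson (1974), and Mauldin, Sudderth and Williams (1992).

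**Corollary 5.2.** *This Pólya tree satisfies* **Q1** *if and only if $\sum a_m<\infty$ or $\sum1/a_m<\infty$. In all other cases $\gamma=1$. In every case all the $\tau_n$ vanish.*

**Proof.** Given that $k$ sample points lie in distinct cylinders of some length, their later digits are independent and fair. This gives (5.1).

Let $X$ be drawn from $P$. The proportions $V_m$ met along its path are independent with laws $\mathrm{Beta}(a_m+1,a_m)$, and $P(C_k(X))=\prod_{m\le k}V_m$. By Lemma 2.1 and the description of (2.1),

$$\gamma=\Pr\Big\{\prod_{m\le k}V_m\to0\ \text{ and }\ \prod_{m\le k}2V_m\to\infty\Big\}.$$

The independent bounded variables $1-V_m$ have means $a_m/(2a_m+1)$. So the first event has probability zero if $\sum a_m<\infty$, and one otherwise.

The second product is the likelihood ratio of $\bigotimes\mathrm{Beta}(a_m+1,a_m)$ to $\bigotimes\mathrm{Beta}(a_m,a_m)$. For $W$ with law $\mathrm{Beta}(a_m,a_m)$, the squared Hellinger distance $E(\sqrt{2W}-1)^2$ lies between $1/6$ and $1$ times $\mathrm{Var}(2W)=1/(2a_m+1)$. By the dichotomy of Kakutani (1948), the two product laws are equivalent if these squared distances are summable, and singular otherwise. So the second event has probability zero if $\sum1/a_m<\infty$, and one otherwise. ∎

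Thus the Dirichlet choice $a_m=2^{-m}$ and the smooth choice $a_m=m^2$ need no topology, while $a_m=1$ and $a_m=m$ fail on some copy. For the latter two, the difficulty already appears on the Lebesgue sets.

**Theorem 5.3.** *Let $\nu$ be a prior on the Borel sets of $[0,1]$ with mean $\beta$, and extend its specification to the completion $\mathcal L$ under $\beta$. If $\gamma=0$, the extension is realized by a prior. If $\gamma>0$, it is realized by a prior if and only if some probability measure on all subsets of $[0,1]$ vanishes on points.*

**Proof.** The law of an infinite sample extends by completion to $\mathcal L^\infty$. If $\gamma=0$, apply Theorem 3.1.

Let $\gamma>0$, and suppose that a prior exists on $\mathcal L$. Then some probability measure on $\mathcal L$ charges a $\beta$-null set containing none of its atoms. All subsets of that set lie in $\mathcal L$. Restricting to it and normalizing gives the required measure.

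Conversely, suppose that such a measure exists. Its image $\mu$ under its own distribution function extends Lebesgue measure to all subsets. For a Borel probability measure $P$, let $\bar P$ be the image of $\mu$ under the quantile function of $P$. It extends $P$ to all subsets.

Given $B\in\mathcal L$, choose Borel sets $B_0\subset B\subset B_1$ with $\beta(B_1\setminus B_0)=0$. Then $\bar P(B)=P(B_0)$ for $\nu$-almost every $P$. So $P\mapsto\bar P|_{\mathcal L}$ is measurable for the completion of $\nu$, and its law is the required prior. ∎

The last condition in Theorem 5.3 is false under the continuum hypothesis (Banach and Kuratowski (1929)). It is equiconsistent with the existence of a measurable cardinal (Solovay (1971)).

For a concrete instance, generate numbers in $[0,1]$ one binary digit at a time, applying Laplace's rule of succession to the earlier numbers that share the digits drawn so far. This is a sample from the Pólya tree with $a_m=1$, and all its finite dimensional laws have densities. A mixing measure for it on the Lebesgue sets is the same thing as a prior in Theorem 5.3. Hence de Finetti's theorem for this one sequence, on the Lebesgue sets, is equivalent to a positive solution of Banach's measure problem.

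Finally, $\gamma$ has a statistical meaning that involves no unusual sets. Write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$. For related consistency results, see Barron, Györfi and van der Meulen (1992) and Berti, Pratelli and Rigo (2013).

**Theorem 5.4.** *Consider a prior on a Polish space with $\tau_n=0$ for all $n$. Every estimator $\hat P_n$, that is, every Markov kernel from $\mathcal X^n$ to $\mathcal X$, has Bayes risk $E\|\hat P_n-P\|\ge\gamma$. The risk of the posterior mean $K_n$ tends to $\gamma$.*

**Proof.** By the description of (2.1), the singular continuous part of $\hat P_n(x)$ is carried by a $\beta$-null set $N(x)$ with $\{(x,y):y\in N(x)\}$ Borel. Remove $x_1,\dots,x_n$ from $N(x)$. This Borel set is then $D_{n+1}$-null, hence $M_{n+1}$-null. So $P(N(X_1,\dots,X_n))=0$ almost surely. It follows that $P^s$ is singular to all three parts of $\hat P_n$, and $\|\hat P_n-P\|\ge P^s(\mathcal X)$.

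For the upper bound, write $P=f\beta+\sum q_j\delta_{X_j}+P^s$, with the weights from the proof of Theorem 3.1. Let $E_n$ denote conditional expectation given $X_1,\dots,X_n$. For $l\le n$ we have $K_n\ge(E_nf)\beta+\sum_{j\le l}(E_nq_j)\delta_{X_j}$. Therefore

$$\|K_n-P\|=(P-K_n)^+(\mathcal X)\le\int|f-E_nf|\,d\beta+\sum_{j\le l}|q_j-E_nq_j|+\sum_{j>l}q_j+P^s(\mathcal X).$$

Take expectations. The first two terms tend to zero as $n\to\infty$, by martingale convergence in $L^1$. Then let $l\to\infty$. ∎

So among priors on a Polish space whose sample laws are dominated by those of the Dirichlet prior, the ones that need no topology are exactly those under which $P$ can be learned in total variation.
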